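\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\load}{\tilde{\rho}}

\begin{document}

\begin{frontmatter}

\title{Metastability of Redundancy Systems with Processor Sharing and Identical Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In redundancy-$d$ systems with processor sharing (PS) and identical replicas, the stability threshold is the load $\load=1$ at which the servers can just serve every replica in full. We show that a system with many servers is governed by a second, larger threshold $\load^{*}$, which we characterize through a single PS queue with impatience. Fix $d\geq2$, start the $N$ servers empty, and assume that the job sizes have a finite moment of order $d/(d-1)$. For $1<\load<\load^{*}$ the expected queue lengths remain bounded for a time that is exponential in $N$, although a burst of order $N$ jobs causes a permanent collapse with high probability. For $\load>\load^{*}$ the queues build up on a time scale that does not grow with $N$. We prove that $\load^{*}>1$ for every $d\geq2$ and every job size distribution with finite mean, and that $\load^{*}\to\infty$ as $d\to\infty$, uniformly in the distribution. Unlike the stability threshold, $\load^{*}$ is sensitive to the distribution. It grows like $\frac12\ln d$ for deterministic sizes, like $\ln d/\ln\ln d$ for exponential sizes, and like $(\ln d)^{a+o(1)}$ for Pareto sizes of index $\alpha>1$, where $a>0$ solves $a^{2}=(\alpha-1)(1-a)$.
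\end{abstract}

\begin{keyword}
Parallel-server system \sep redundancy \sep processor sharing \sep metastability \sep many-server limit
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Large server systems often reduce latency by sending replicas of a job to $d$ servers and cancelling them as soon as one is completed. The job then benefits from the least congested of these servers, but the service given to its other replicas is wasted. The basic question is how much traffic a system can carry in spite of this waste. It is usually approached through the stability condition, see \cite{survey} for an overview. We study it for the processor-sharing (PS) discipline and identical replicas. The load is $\load=d\lambda\E[X]/N$, where $\lambda$ is the arrival rate, $X$ the job size and $N$ the number of servers.

\textit{Anton et al.} \cite{AAJV1} proved that with exponential job sizes this system is stable for $\load<1$ and unstable for $\load>1$. In \cite{AAJV2} they extended the analysis to atomless light-tailed distributions and heterogeneous servers.

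\textit{Raaijmakers et al.} \cite{RBB} determined the stability condition of the fluid-limit model for general job sizes and general dependence among the replicas. For identical replicas they again found $\load<1$. They concluded that the sustainable arrival rate is inversely proportional to $d$, is insensitive to the job size distribution, and is no larger than if replicas were never cancelled. Their simulations, however, show little congestion close to this threshold. With $N=10$, $\E[X]=1$ and $\load=0.95$, the expected latency is about $2$ for $3\leq d\leq7$, against $20$ for $d=1$ \cite[Section~4.3]{RBB}. This observation is our starting point.

The many-server limit of redundancy systems has mainly been analyzed for the FCFS discipline \cite{HVH,SS,Stolyar}. \textit{Gast and Van Houdt} \cite{GVH} considered PS with i.i.d.\ exponential replicas. They pointed out that servers sharing a job remain dependent in the limit. They developed approximations that are accurate but, according to their experiments, not asymptotically exact.

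The present paper shows that for large $N$ there are two thresholds, $1$ and $\load^{*}$. The first determines whether the system recovers from a large burst of arrivals. The second determines how much traffic it carries in the absence of such a burst. Our results are as follows.

\begin{itemize}
\item The threshold $\load^{*}$ is sharp (Theorem~\ref{thm:sharp}). If $\load<\load^{*}$ and $\E[X^{d/(d-1)}]<\infty$, then an initially empty system keeps bounded expected queue lengths up to time $e^{cN}$. If $\load>\load^{*}$, then the queue lengths diverge along every sequence of times $t_N\to\infty$.
\item For $\load>1$, a burst of order $N$ jobs makes most queues grow forever, with probability at least $1-e^{-N}$ (Theorem~\ref{thm:burst}). This is a form of the known instability that is uniform in $N$.
\item The metastable range $(1,\load^{*})$ is nonempty for every $d\geq2$ and every distribution with finite mean (Theorem~\ref{thm:gap}).
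\item As $d\to\infty$, the threshold $\load^{*}$ tends to infinity at a rate that depends on the distribution (Theorem~\ref{thm:asymp} and Table~\ref{tab:results}).
\end{itemize}
Thus the stability condition underestimates, by an unbounded factor, the traffic that a large system can carry for an exponentially long time. Neither the inverse proportionality to $d$ nor the insensitivity holds for that traffic.

\begin{table}[t]
\centering
\caption{The two thresholds for the load $\load$. The last column is new. It describes $d\to\infty$, after $N\to\infty$.}
\label{tab:results}
\begin{tabular}{|l|c|c|}
\hline
Job sizes & Stability threshold & Metastability threshold $\load^{*}$\\ \hline
Any, with finite mean & $1$ & at least $\frac12\ln\ln d-\ln 2$\\ \hline
Deterministic & $1$ & $\sim\frac12\ln d$\\ \hline
Exponential & $1$ & $\sim\ln d/\ln\ln d$\\ \hline
Weibull, shape $p$ & $1$ & $\sim\Gamma(1+1/p)\ln d/(\ln\ln d)^{1/p}$\\ \hline
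Pareto, index $\alpha>1$ & $1$ & $(\ln d)^{a+o(1)}$, with $a^{2}=(\alpha-1)(1-a)$\\ \hline
\end{tabular}
\end{table}

Metastability is known in loss networks \cite{GHK,OT}, and overload that persists after a temporary trigger is a recognized failure mode of distributed systems \cite{Bronson}. The closest precedent is due to \textit{Baccelli et al.} \cite{BRSV}, who found networks with mobile servers that are transient although their mean-field limit has stationary solutions. We are not aware of such results for redundancy systems.

Our proofs rest on the observation that, seen from one server, the other replicas of a job act as a patience time. This leads to a fixed-point equation for a PS queue with impatience \cite{GRZ}, in the spirit of the cavity method \cite{BLP}. The main difficulty is to justify this description over exponentially long times, during which all servers influence each other. We do so by revealing which replicas belong together only when one of them is completed. This device is adapted from the analysis of the $k$-core of a random graph by Janson and Luczak \cite{JL}.

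The paper is organized as follows. Section~\ref{sec:model} describes the model. In Section~\ref{sec:analysis} we define $\load^{*}$ and prove that it is sharp, using a lowerbound and an upperbound system. Section~\ref{sec:value} concerns the value of $\load^{*}$, and Section~\ref{sec:conclusion} concludes. One technical proof is deferred to the appendix.

\section{Model description}
\label{sec:model}

There are $N$ PS servers of unit speed. Jobs arrive according to a Poisson process of rate $\lambda$. Their sizes are independent copies of a random variable $X>0$ with finite mean, distribution function $F$ and tail $\bar F=1-F$. Each job places one replica at each of $d$ distinct servers, selected uniformly at random, where $2\leq d\leq N$. All its replicas have the size of the job, and they all leave when the first one is completed. We write
\[
\nu=\frac{d\lambda}{N},\qquad \load=\nu\E[X]
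\]
for the arrival rate of replicas per server and the load. When $N$ varies, $d$, $\nu$ and $F$ are kept fixed. Constants $c,C>0$ do not depend on $N$ or on time, and may change from line to line.

The system is empty at time $0$, and $Q_j^N(t)$ is the number of replicas at server $j$ at time $t$. Let $\tau^N(M)$ be the first time at which more than half of the servers hold more than $M$ replicas.

We use the standard monotonicity of PS networks, see \cite{BP}, in the following form.

\begin{lemma}
\label{lem:mono}
Consider finitely many initially empty PS servers, with finitely many arrivals in bounded intervals. A replica leaves when it is completed, when another replica of its job is completed, or when a prescribed patience time expires. No departure time decreases if jobs are added, sizes or patience times are increased, or cancellations are suppressed. The same holds if a job with infinite patience arrives at most $h$ earlier and its size is increased by $h$.
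\end{lemma}

\begin{proof}
Suppose that $t$ is the first time at which some replica is present in the original system but not in the modified one. Before $t$ the modified system has queues that are at least as long, and hence service rates that are at most as large. The residual sizes of the replicas of this job at time $t$ are therefore at least as large in the modified system. Its patience has not expired there either, so it cannot have left.
\end{proof}

\section{Metastability analysis}
\label{sec:analysis}

In Section~\ref{sec:single} we introduce the single-server model that defines the threshold. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the original system from below and from above in terms of this model. The bounds are combined in Section~\ref{sec:original}.

\subsection{Single-server model}
\label{sec:single}

A \emph{profile} is a measurable function $G:(0,\infty)\times[0,\infty)\to[0,1]$ that is nonincreasing and right-continuous in its second argument. The queue $\mathcal S(\nu,G)$ is a single PS server with Poisson arrivals of rate $\nu$. Each customer has a size $X$ and an independent mark $U$, uniform on $(0,1)$. Unless completed earlier, it abandons when its age reaches the patience time $D=\inf\{t:G(X,t)\leq U\}$. Thus
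\begin{equation}
\label{eq:patience}
D>t\quad\Longleftrightarrow\quad U<G(X,t).
\end{equation}

Following Loynes \cite{Loynes}, start this queue empty at time $-R$ and let $R\to\infty$. By Lemma~\ref{lem:mono} the queue length increases to a stationary process $Q_G(t)\leq\infty$, and we put $Q_G=Q_G(0)$. In the same way, let $T_G(x)$ be the sojourn time of an extra \emph{tagged} customer that arrives at time $0$ with size $x$ and infinite patience. Put $H_G(x,t)=\PP(T_G(x)>t)$. These quantities are nondecreasing in $\nu$, $G$ and $x$.

They are also continuous from below in the patience times. Indeed, in a queue $Q$ started at time $-R$, the departure times are determined by the relations
\[
e\leq a+D,\qquad \int_a^e\frac{\mathrm du}{Q(u)}\leq X,\qquad\text{with equality in at least one},
\]
where $a$ and $e$ are the arrival and departure time of a customer. These relations are preserved under increasing limits, and such limits commute with $R\to\infty$. In particular, $G_n\uparrow G$ implies $Q_{G_n}\uparrow Q_G$ and $H_{G_n}\uparrow H_G$.

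We call $G$ \emph{admissible} at rate $\nu$ if $\nu\E[XG(X,\infty)]<1$, that is, if the customers with infinite patience bring a load below one.

\begin{lemma}
\label{lem:mean}
For every profile, $\E[T_G(x)]\leq x(1+\nu\E[D])$. If $G$ is admissible, then $\E[Q_G]<\infty$ and $\E[T_G(x)]\leq Cx$ for all $x$.
\end{lemma}

\begin{proof}
Let $Z\geq1$ be a stationary process with finite mean, let $V(t)=\int_0^t\mathrm du/Z(u)$, and let $T$ be the time at which $V$ reaches $x$. We claim that
\begin{equation}
\label{eq:CS}
\E[T]\leq x\E[Z(0)].
\end{equation}
Put $z(v)=Z(V^{-1}(v))$ on $[0,V(R)]$ and $z(v)=0$ elsewhere. By a change of variables and the Cauchy--Schwarz inequality, the area of $\{0<s<t<R:V(t)-V(s)<x\}$ is
\[
\int_0^x\!\int z(v)z(v+w)\dd v\dd w\leq x\int z(v)^2\dd v=x\int_0^RZ(u)\dd u.
\]
The expected area equals $\int_0^R\E[\min\{T,R-s\}]\dd s$. Dividing by $R$ and letting $R\to\infty$ gives \eqref{eq:CS}.

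Now cap all patience times at $n$, add $k$ permanent customers, and let $m_k\leq k+\nu n$ be the stationary mean number of customers, including the permanent ones. Making an extra customer permanent can only slow down the others. By \eqref{eq:CS}, an extra customer of size $x$ therefore has expected sojourn time at most $xm_{k+1}$. Since $m_1\leq1+\nu\E[D]$, the first assertion follows as $n\to\infty$.

If $G$ is admissible, choose $t_1$ with $r=\nu\E[XG(X,t_1)]<1$. Applying Little's law separately to the customers with $D\leq t_1$ and $D>t_1$ gives $m_k\leq k+\nu t_1+rm_{k+1}$. Iteration yields $m_1\leq\sum_{j\geq0}r^j(1+j+\nu t_1)$, which does not depend on $n$. Letting $n\to\infty$ completes the proof.
\end{proof}

A replica is cancelled when the fastest of $d-1$ other replicas is completed. This suggests the map
\[
\Phi_\nu(G)(x,t)=H_G(x,t)^{d-1}.
\]
Let $G_0=0$ and $G_{n+1}=\Phi_\nu(G_n)$. These profiles increase to a profile $G_*$, which is nondecreasing in $\nu$. By continuity from below $G_*=\Phi_\nu(G_*)$. By induction, $G_*\leq G$ whenever $\Phi_\nu(G)\leq G$.

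\begin{definition}
The \emph{metastability threshold} is $\load^{*}=\nu^{*}\E[X]$, where $\nu^{*}$ is the supremum of the rates $\nu$ at which $G_*$ is admissible. For $\nu<\nu^{*}$ we write $q(\nu)=\E[Q_{G_*}]$.
\end{definition}

The threshold depends only on $d$ and $F$. The function $q$ is nondecreasing, and it is finite by Lemma~\ref{lem:mean}.

\subsection{Lowerbound system}
\label{sec:lower}

The lowerbound system keeps only the jobs that are close to server $1$. Fix a bounded window of arrival times. The first generation consists of the jobs in this window that use server $1$. Each next generation consists of the remaining jobs in the window that share a server with the previous generation. We delete all jobs outside the first $n$ generations.

\begin{lemma}
\label{lem:lower}
If $t_N\to\infty$, then $\liminf_{N\to\infty}\PP(Q_1^N(t_N)>k)\geq\PP(Q_{G_*}>k)$ for every $k$.
\end{lemma}

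\begin{proof}
Use the window $[t_N-R,t_N+R]$, with $R$ and $n$ fixed. By Lemma~\ref{lem:mono} the deletion does not increase $Q_1^N(t_N)$. The number of retained jobs is tight, so the probability that some server is reached twice tends to zero. The retained system thus converges in total variation to a tree. In this tree every server other than the leaves receives its own independent Poisson stream of rate $\nu$, and each job in that stream leads to $d-1$ new servers.

For a job $J$ and one of its new servers $j$, let $T_{J,j}$ be the time needed to complete the replica at $j$ if that replica is never cancelled. It depends only on the size and arrival time of $J$ and on the subtree at $j$. Until $J$ leaves, this subtree evolves exactly as if $J$ were never cancelled. At its remaining server, $J$ therefore behaves as a customer with patience $\min_jT_{J,j}$. Given the sizes and arrival times at that server, the variables $T_{J,j}$ are independent, since their subtrees are disjoint.

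Jobs of generation $n$ have patience equal to their size, which corresponds to the profile $G_1$. Let $R\to\infty$. By induction and continuity from below, the patience times of the first generation increase to patience times with profile $G_n$. Hence the lower limit in the statement is at least $\PP(Q_{G_n}>k)$. Finally let $n\to\infty$.
\end{proof}

\subsection{Upperbound system}
\label{sec:upper}

For an upper bound over exponentially long times we need a profile that leaves room for fluctuations.

\begin{definition}
A profile $G$ is \emph{robust} at rate $\nu$ if it is admissible and there are $K,\epsilon>0$ such that $G(x,\cdot)=1$ for $x>K$ and $G\geq\min\{1,\Phi_\nu(G)+\epsilon\}$.
\end{definition}

\begin{lemma}
\label{lem:upper}
Let $G$ be robust at some rate $\nu'>\nu$, and let $Q_G$ refer to $\mathcal S(\nu',G)$. Then there are $c,M>0$ such that, for all large $N$,
\[
\PP(\tau^N(M)\leq e^{cN})\leq e^{-cN},\qquad \sup_{t\leq e^{cN}}\E[Q_1^N(t)]\leq\E[Q_G]+e^{-cN}.
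\]
\end{lemma}

\begin{proof}
We call an event \emph{typical} if it has probability at least $1-e^{-cN}$ for large $N$, uniformly in the time at which it is considered.

\medskip\noindent\textit{Step 1: the upperbound system.}
Choose $b>1$ with $b^2\nu<\nu'$. Change the unit of time so that replicas arrive at rate $b^2\nu$ per server and a job with sampled value $X$ has size $X/b^2$. Increase $K$ to a power of $b$ with $F(K)>0$.

Call a job \emph{large} if $X>K$. Assign the other jobs to the bins $I_i=(b^i,b^{i+1}]$ according to $X$, ignoring bins of probability zero. To obtain finitely many bins, fix one of them and reassign to it all jobs for which $X$ is at most a sufficiently small power of $b$. A job in bin $i$ then has size at most $b^{i-1}$. For all small $\zeta>0$, the probability $p_i$ of being assigned to bin $i$ satisfies
\[
b^2\nu p_i<(1-2\zeta)\nu'\PP(X\in I_i).
\]
Fix $h>0$ with $b^{i-1}+3h\leq b^i$ for all bins, and put
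\[
A_i=N\nu'h\,\PP(X\in I_i),\qquad n_i=\lfloor(1-\zeta)A_i/d\rfloor.
\]

In the upperbound system the large jobs arrive as before, but they have size $X$ and all their replicas are served in full. The other jobs are replaced by \emph{cohorts}. Cohort $(k,i)$, $k\geq0$, consists of $n_i$ jobs of size $b^{i-1}+h$ that arrive at time $kh$. Each of its $dn_i$ replicas goes to an independent uniform server, and replicas at the same server are counted separately.

Typically, the number of jobs in this cohort with $d$ distinct servers is at least the number of original jobs in bin $i$ that arrive during $[kh,(k+1)h)$. We can then let the latter jobs use server sets of the former. As long as this succeeds, Lemma~\ref{lem:mono} shows that the queues in the upperbound system are at least as long as the original ones.

\medskip\noindent\textit{Step 2: cancellation by marks.}
Label the replicas of each cohort at random. Their partition into jobs is then uniform and independent of their servers. We reveal the members of a job only when one of them is completed. Simultaneous completions are handled one at a time, skipping replicas that have already been removed. At each completion, the $d-1$ cancelled replicas then form a uniform subset of the other survivors of the cohort.

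The same dynamics result if we give the replicas independent uniform marks and always cancel the $d-1$ other survivors with the largest marks. Indeed, let $u$ be the smallest mark cancelled so far in the cohort, with $u=1$ initially. By induction, the marks of the survivors are independent and uniform on $(0,u)$, given all placements, all removals so far and the cancelled marks. We use this version from now on.

The same induction shows that after $l$ completions in a cohort of $n=n_i$ jobs,
\[
-\ln u=\sum_{j=n-l}^{n-1}\sum_{v=1}^{d-1}\frac{E_{j,v}}{dj+v},
\]
where the $E_{j,v}$ are independent standard exponential variables. The mean of this sum is at least $(1-1/d)\ln\frac{n+1}{n-l+1}$. Let $S=1-l/n$ be the surviving fraction. For $S\geq\sqrt\zeta/2$ all coefficients are $O(1/N)$, so a Chernoff bound applies. Since $u$ only decreases, typically
\begin{equation}
\label{eq:u}
u\leq(1+\zeta)\max\{S,\sqrt\zeta\}^{1-1/d}\quad\text{throughout the life of the cohort.}
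\end{equation}

\medskip\noindent\textit{Step 3: reference queues.}
To each server we attach a \emph{reference queue}, which is a copy of $\mathcal S(\nu',G)$ started empty at time $-h$. It receives the replicas of large jobs at that server. It also receives a private Poisson stream, which brings the total intensity up to $\nu'\,\mathrm dt\,F(\mathrm dx)$.

The reference customers with size in $I_i$ that arrive during $((k-1)h,kh]$ are the \emph{candidates} for cohort $(k,i)$. Their number is Poisson with mean $A_i$, and hence typically at least $dn_i$. Given this number, their servers and marks are independent and uniform. We let the replicas of the cohort take their servers and marks from $dn_i$ randomly selected candidates, sampling afresh if there are too few. Typically, every replica thus has a counterpart in the reference queue of its server.

The reference queues are dependent only through the large jobs. They are driven by independent sources, one for each server and one for each set of $d$ servers, and each source feeds at most $d$ queues. In this situation Finner's inequality \cite{Finner} states that $\E[\prod_jf_j]\leq\prod_j\E[f_j^d]^{1/d}$ if $f_j\geq0$ is a function of the input of queue $j$. As in \cite{GLSS}, this yields Chernoff bounds. Specifically, let $\xi_j\geq0$ be such functions, with means at most $\bar\xi$, each stochastically bounded by a fixed variable with an exponential moment. Then for fixed $\delta>0$, typically
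\begin{equation}
\label{eq:finner}
\sum_{j=1}^N\xi_j\leq N(\bar\xi+\delta).
\end{equation}

For a candidate $r$, let $T_r$ be the time it would need to receive $b^i$ units of service in its reference queue if its own patience were infinite. This time does not depend on its mark $U_r$. By Mecke's formula and Lemma~\ref{lem:mono}, the expected number of candidates with $U_r\leq v$ and $T_r>s$ is at most $A_ivH_G(b^i,s)$. By \eqref{eq:finner}, typically
\begin{equation}
\label{eq:count}
\#\{r:U_r\leq v,\ T_r>s\}\leq A_i\bigl(vH_G(b^i,s)+\zeta\bigr)\quad\text{for all }v\in[0,1],\ s\geq0.
\end{equation}
Here the uniformity follows, as in the Glivenko--Cantelli theorem, by considering finitely many values of $v$ and finitely many open or closed half-lines for $T_r$.

\medskip\noindent\textit{Step 4: comparison.}
Suppose that the typical events above hold for all cohorts up to some time. We claim that until this time no replica is present in the upperbound system after its counterpart has left.

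Let $t$ be the first violation. Before $t$ the reference queues are at least as long, so counterparts are served no faster than their replicas. Replicas of large jobs therefore cannot cause the violation. Consider a survivor $r$ of a cohort $(k,i)$ at time $t$. Its counterpart arrived at most $h$ earlier, and so has received less than $b^{i-1}+2h\leq b^i-h$ units of service. It has not been completed, and it would need more than $h$ further time units to reach service $b^i$. Hence $T_r>s:=t-(k-1)h$.

This holds for every survivor of the cohort, and every survivor has $U_r<u$. Write $H=H_G(b^i,s)$. For $\zeta\leq1/8$ and large $N$, \eqref{eq:count} gives $S\leq uH+4\zeta$. If $S\geq\sqrt\zeta$, then \eqref{eq:u} yields
\[
(1-4\sqrt\zeta)\,S^{1/d}\leq(1+\zeta)H.
\]
Substituting this back into \eqref{eq:u}, we obtain $u\leq H^{d-1}+\epsilon$, provided that $\zeta$ is small in terms of $\epsilon$ and $d$. If $S<\sqrt\zeta$, the same bound follows directly from \eqref{eq:u}.

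The counterpart of $r$ has size $X_r>b^i$. By robustness,
\[
U_r<u\leq\min\{1,H_G(X_r,s)^{d-1}+\epsilon\}\leq G(X_r,s).
\]
By \eqref{eq:patience} its patience exceeds $s$, and its age is less than $s$. It has therefore not abandoned either. This proves the claim.

\medskip\noindent\textit{Step 5: conclusion.}
There are $O(1+t)$ cohorts up to time $t$. With probability at least $1-C(1+t)e^{-cN}$, the original queues are thus bounded by the reference queues throughout $[0,t]$.

For a given unit time interval, let $\xi_j$ indicate that reference queue $j$ exceeds $M$ during this interval. Then $\E[\xi_j]\leq(\E[Q_G]+\nu')/M\leq1/4$ for large $M$. By \eqref{eq:finner}, typically $\sum_j\xi_j\leq N/2$. A union bound over the intervals proves the first assertion, with a smaller $c$.

For the second assertion, bound $Q_1^N(t)$ by the number of arrivals at server $1$ on the event that the comparison fails. By the Cauchy--Schwarz inequality this event contributes at most $C(1+t)^{3/2}e^{-cN/2}$. Decreasing $c$ once more completes the proof.
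\end{proof}

The next lemma shows that, under a moment condition, robust profiles exist all the way up to the threshold.

\begin{lemma}
\label{lem:robust}
Suppose that $\E[X^{d/(d-1)}]<\infty$. Let $\nu'<\nu''<\nu^{*}$ and $\eta>0$. Then there is a profile $\hat G$ that is robust at rate $\nu'$ and for which $\mathcal S(\nu',\hat G)$ has mean queue length at most $q(\nu'')+\eta$.
\end{lemma}

\begin{proof}
See \ref{app:robust}.
\end{proof}

\subsection{Metastability of the original system}
\label{sec:original}

\begin{theorem}
\label{thm:sharp}
Fix $d\geq2$, $F$ and $\nu$.
\begin{enumerate}
\item[(a)] Suppose that $\load<\load^{*}$ and $\E[X^{d/(d-1)}]<\infty$. Then there are $c,M>0$ such that, for all large $N$,
\begin{equation}
\label{eq:lifetime}
\PP(\tau^N(M)\leq e^{cN})\leq e^{-cN},\qquad\sup_{t\leq e^{cN}}\E[Q_1^N(t)]\leq M.
\end{equation}
Moreover, for all but countably many $\nu<\nu^{*}$, the distribution and the mean of $Q_1^N(t_N)$ converge to those of $Q_{G_*}$ whenever $t_N\to\infty$ and $\ln t_N=o(N)$.
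\item[(b)] Suppose that $\load>\load^{*}$. Then for every sequence $t_N\to\infty$ we have $Q_1^N(t_N)\to\infty$ in probability, and $\PP(\tau^N(M)\leq t_N)\to1$ for every $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\nu<\nu'<\nu''<\nu^{*}$. Lemmas~\ref{lem:upper} and~\ref{lem:robust} give \eqref{eq:lifetime}, and also $\limsup_N\E[Q_1^N(t_N)]\leq q(\nu'')$. The monotone function $q$ is continuous outside a countable set. At a continuity point the upper limit is thus at most $q(\nu)=\sum_{k\geq0}\PP(Q_{G_*}>k)$. Together with Lemma~\ref{lem:lower}, this forces convergence of the mean and of every tail probability.

(b) Now $G_*$ is not admissible. The customers of $\mathcal S(\nu,G_*)$ with infinite patience, on their own, form an $M/G/1/PS$ queue with load at least one. Hence $Q_{G_*}=\infty$ almost surely, and Lemma~\ref{lem:lower} gives the first assertion. By symmetry and Markov's inequality, $\PP(\tau^N(M)>t_N)\leq2\PP(Q_1^N(t_N)\leq M)\to0$.
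\end{proof}

We next show that the classical threshold governs recovery from a burst.

\begin{theorem}
\label{thm:burst}
Let $\load>1$. There are $B,h,c>0$ such that the following holds for all $N\geq d$. Suppose that at least $BN$ jobs, with sizes and servers sampled as usual, arrive in an interval $[s-h,s]$. Then, with probability at least $1-e^{-N}$, more than half of the servers satisfy $Q_j^N(s+t)\geq ct$ for all $t\geq0$.
\end{theorem}

\begin{proof}
Since $h\sum_{i\geq1}\bar F((i+1)h)\geq\E[X]-2h$, we can choose $h,\gamma,\delta>0$ and an integer $R$ such that $\bar F((R+1)h)>0$ and
\[
\nu h\sum_{i=1}^R(1+\gamma)^{-i}\bar F((i+1)h)\geq1+2\delta.
\]
Let $q_l=q_0(1+\gamma)^l$, with $q_0$ large. Divide the time after $s$ into epochs $l=0,1,\dots$ of length $hq_l$. A server \emph{fails} at the first time at which it holds fewer than $q_l$ replicas, where $l$ is the current epoch. Until then it gives each replica at most $h$ units of service per epoch.

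For $l\geq R$, the \emph{witnesses} of epoch $l$ are the jobs that arrived in epoch $l-i$ with size above $(i+1)h$, for some $1\leq i\leq R$. For $l<R$, they are the jobs with size above $(R+1)h$ among a Poisson number, with mean $BN/2$, of jobs from the burst. Given $q_0$, take $B$ large. The burst then contains enough jobs with probability at least $1-e^{-N}/2$. Also, in each epoch the number of witnesses is Poisson, with a mean of at least $(1+2\delta)q_l$ replicas per server. At any time in epoch $l$, a witness is still present unless one of its servers has failed strictly earlier.

Put $n_l=\lfloor N/\sqrt{q_l}\rfloor+1$ and $\epsilon=\sum_lq_l^{-1/2}$, which is small for large $q_0$. Consider sets of servers $\mathcal A\subseteq\mathcal B$ with $|\mathcal A|=n_l$ and $|\mathcal B|\leq\epsilon N+1$. Count the witnesses of epoch $l$ that use exactly one server of $\mathcal B$, with that server in $\mathcal A$. This count is Poisson with mean at least
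\[
(1+2\delta)(1-2d\epsilon)n_lq_l\geq(1+\delta)n_lq_l.
\]
The probability that it is below $n_lq_l$ for some $l$, $\mathcal A$ and $\mathcal B$ is at most $\sum_l4^N\exp(-c_\delta N\sqrt{q_l})$, where $c_\delta>0$ depends only on $\delta$. For large $q_0$ this is at most $e^{-N}/2$.

Assume that all these counts are at least $n_lq_l$. Suppose that $l$ is the first epoch in which $n_l$ servers fail. Let $\mathcal A$ consist of the first $n_l$ of them, breaking ties arbitrarily. Obtain $\mathcal B$ by adding the servers that failed in earlier epochs, so that $|\mathcal B|\leq\epsilon N+1$. Some $j\in\mathcal A$ has at least $q_l$ witnesses whose other servers lie outside $\mathcal B$. All of these are present when $j$ fails, which is a contradiction.

Hence at most $\epsilon N<N/2$ servers ever fail. Finally, $t\leq hq_l(1+\gamma)/\gamma$ if $s+t$ lies in epoch $l$.
\end{proof}

\begin{remark}
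Under the ordinary arrival process, disjoint intervals of length $h$ contain such a burst independently, each with probability at least $e^{-CN}$. For $1<\load<\load^{*}$ and $\E[X^{d/(d-1)}]<\infty$, with probability tending to one, the system therefore remains uncongested until time $e^{cN}$ and begins a permanent collapse before time $e^{2CN}$.
\end{remark}

\section{Value of the threshold}
\label{sec:value}

In Section~\ref{sec:gap} we show that the metastable range is never empty. Section~\ref{sec:bounds} provides general bounds, which are applied in Section~\ref{sec:many} to large $d$.

\subsection{Fixed number of replicas}
\label{sec:gap}

\begin{theorem}
\label{thm:gap}
For every $d\geq2$ and every job size distribution with finite mean, $\load^{*}>1$. Moreover, there is a $\delta>0$ such that \eqref{eq:lifetime} holds for each $\load<1+\delta$, without any further moment assumption.
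\end{theorem}

The idea is that cancelling a small fraction $\theta$ of the work in a critical queue creates an idle probability of order $\theta$. The probability of finding a moderately short queue is then a large multiple of $\theta$. This produces more early completions than were needed for the cancellations.

\begin{proof}
Choose $K$ with $\E[X;X\leq K]\geq\E[X]/2$. Consider the $M/G/1/PS$ queue without abandonment at the critical rate $\nu_0=1/\E[X]$, started by one arrival at time $0$. Its first busy period is finite almost surely and has infinite mean. Let $p(s)$ be the probability that this busy period lasts beyond $s$ and that a customer of size $K$ added at time $s$ is completed within $t_0$ time units. By monotone convergence we can fix $R$ and $t_0$ with
\[
\nu_0\int_0^Rp(s)\dd s>11.
\]

For small $\theta>0$, let $G(x,t)=1-\theta$ if $x\leq K$ and $t\geq t_0$, and $G(x,t)=1$ otherwise. Define $\nu_\theta$ by $\nu_\theta\E[XG(X,\infty)]=1-\theta/4$. Then $G$ is admissible at rate $\nu_\theta$. Since $\E[XG(X,\infty)]\leq(1-\theta/2)\E[X]$, we have $\nu_\theta>\nu_0$. Also $\nu_\theta\to\nu_0$ as $\theta\to0$.

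On their own, the customers with infinite patience form an $M/G/1/PS$ queue of load $1-\theta/4$, whose stationary queue length $Q'$ is geometric. A customer with patience $t_0$ therefore receives an expected amount of service of at most $t_0\E[1/(1+Q')]$, which tends to zero with $\theta$. Such customers arrive at rate $O(\theta)$. The busy probability equals the mean rate of service, so
\[
\PP(Q_G=0)\geq\theta/4-o(\theta)\geq\theta/5.
\]

Define $p_\theta(s)$ like $p(s)$, but for $\mathcal S(\nu_\theta,G)$. For $s\leq R$ it depends only on the input during $[0,R+t_0]$, whose law converges in total variation to that of the critical input. Decomposing according to the start $-s$ of the current busy period gives, for small $\theta$,
\[
\PP(T_G(K)\leq t_0)\geq\PP(Q_G=0)\,\nu_\theta\int_0^Rp_\theta(s)\dd s\geq2\theta.
\]
Hence $\Phi_{\nu_\theta}(G)\leq1-2\theta$ wherever $G<1$, so $G$ is robust at rate $\nu_\theta$. It follows that $\nu^{*}\geq\nu_\theta>\nu_0$, and Lemma~\ref{lem:upper} gives the second assertion.
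\end{proof}

\subsection{Lower and upper bounds}
\label{sec:bounds}

From now on $L=\ln d$. Among $d$ servers, a job can expect to find any favorable event whose probability is well above $e^{-L}$. The lower bound uses the event that no customer above a suitable size is present during its stay.

\begin{lemma}
\label{lem:suff}
Let $0<\kappa\leq1/2$ and let $w$ be a measurable positive function. Put $y(z)=\nu\E[w(X);X<z]$ and $m=y(\infty)$. Suppose that for $F$-almost every $x$ there is a $z\in[0,\infty]$ with
\begin{equation}
\label{eq:suff}
(1+2\kappa)\,x\,(1+y(z))\leq w(x),\qquad m+\nu w(x)\PP(X\geq z)\leq(1-\kappa)L.
\end{equation}
If $d\geq d_0(\kappa)$, where $d_0$ depends only on $\kappa$, then $\nu\leq\nu^{*}$.
\end{lemma}

\begin{proof}
Suppose that $\int_0^\infty G(x,s)\dd s\leq w(x)$ for almost every $x$. We show that $\Phi_\nu(G)$ has the same property. Then so does $G_*$, which is therefore admissible.

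Call a customer \emph{active} from its arrival until its patience expires, whether or not it has been completed. Fix $x$ and $z$ as in \eqref{eq:suff}, and put $t=(1+\kappa)x(1+y(z))$. With probability at least $\exp(-m-\nu t\,\PP(X\geq z))\geq d^{\kappa-1}$, no customer of size at least $z$ is active during $[0,t]$.

The number $Y(u)$ of active customers of size below $z$ is independent of this event and has mean at most $y(z)$. By Markov's inequality, the average of $1+Y$ over $[0,t]$ is at most $t/x$ with probability at least $\kappa/2$. In that case $\int_0^t\mathrm du/(1+Y(u))\geq x$ by Jensen's inequality. Thus $\PP(T_G(x)\leq t)\geq\frac\kappa2d^{\kappa-1}$. By Lemma~\ref{lem:mean} and $m\leq L$,
\[
\int_0^\infty H_G(x,s)^{d-1}\dd s\leq t+\Bigl(1-\frac\kappa2d^{\kappa-1}\Bigr)^{d-2}x(1+L)\leq t+\kappa x\leq w(x)
\]
for $d\geq d_0(\kappa)$.
\end{proof}

For the upper bounds, assume that $\nu<\nu^{*}$, let $G=G_*$, and put
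\[
V(s)=\int_0^s\frac{\mathrm du}{1+Q_G(u)}.
\]
By Lemma~\ref{lem:mono} a tagged customer receives at most $V(s)$ units of service by time $s$. We call a pair $(z,s)$ \emph{slow} if $\PP(V(s)>z)\leq1/(2d)$. For such a pair,
\begin{equation}
\label{eq:slow}
G(x,s)\geq\Bigl(1-\frac1{2d}\Bigr)^{d-1}\geq\frac12\qquad\text{for all }x>z.
\end{equation}

\begin{lemma}
\label{lem:nec}
Let $\nu<\nu^{*}$, let $(z,s)$ be slow, and put $\beta=\nu\bar F(z)/2$. Suppose that $\beta z\geq16$.
\begin{enumerate}
\item[(a)] Divide time into blocks of length $s/2$. Call a block \emph{sparse} if fewer than $\beta s/4$ customers with $X>z$ and $U<1/2$ arrive in it. Blocks are sparse independently, with probability at most $e^{-\beta s/16}$. Throughout a block that follows a non-sparse block, $Q_G\geq\beta s/8$.
\item[(b)] We have $\beta s\leq16\ln(8d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number of these arrivals in a block is Poisson with mean $\beta s/2$, which gives the probability bound. By \eqref{eq:slow} none of them abandons before the end of the next block. The server performs at most $s$ units of work during the two blocks, so it completes at most $s/z\leq\beta s/16$ of them.

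(b) Suppose that $\beta s>16\ln(8d)$. With probability at least $1-1/(2d)$, none of the four blocks in $[-s/2,3s/2]$ is sparse. Then $V(2s)\leq16/\beta\leq z$, so $(z,2s)$ is slow. Repeating the argument and using \eqref{eq:slow} gives $G(x,\infty)\geq1/2$ for $x>z$. Hence $\nu\E[XG(X,\infty)]\geq\beta z>1$, which contradicts admissibility.
\end{proof}

The pair $(z,z)$ is always slow. Lemma~\ref{lem:nec} thus shows that the threshold is finite, with
\[
\nu^{*}\leq\frac{32\ln(8d)}{\sup_z z\bar F(z)}.
\]
To obtain exact constants we need a sharper source of slow pairs.

\begin{lemma}
\label{lem:ld}
For every $\delta\in(0,1)$ there are $c,\nu_1>0$, depending only on $\delta$ and $F$, such that for $\nu_1\leq\nu<\nu^{*}$ and $z\geq\delta$,
\[
\PP(V(c\nu)>z)\leq\exp\bigl(-(1-\delta)\nu(\E[X]+z)\bigr).
\]
\end{lemma}

\begin{proof}
Since $G(x,t)=1$ for $t<x$, every customer stays at least as long as its size. Choose $h\leq\delta$ small, and then $\epsilon$ small relative to $h$. Let $\mathcal W_k$ be the set of customers whose arrival time $a$ and size $X$ satisfy $a\leq kh$ and $a+X>(k+1)h$. They are all present throughout the slot $[kh,(k+1)h]$. Call this slot \emph{poor} if $|\mathcal W_k|<\epsilon\nu$.

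Take $c=\epsilon h$. The slots that are not poor contribute at most $h$ to $V(c\nu)$ in total. So $V(c\nu)>z$ requires at least $n=\lfloor z/h\rfloor$ poor slots, out of at most $\epsilon\nu+1$.

Fix $n$ slots. The first set $\mathcal W_k$ has mean size $\nu\E[(X-h)^+]$. Each later set $\mathcal W_k$ adds at least the customers with $(k-1)h<a\leq kh$ and $X>2h$. The size of the union is therefore Poisson with mean at least
\[
\nu\bigl(\E[X]-h+(n-1)h\bar F(2h)\bigr)\geq(1-\delta/3)\nu(\E[X]+z),
\]
if $h$ is small enough. If all $n$ slots are poor, the union has fewer than $(\epsilon/h)\nu z$ elements. For small $\epsilon/h$, a Chernoff bound shows that this has probability at most $\exp(-(1-2\delta/3)\nu(\E[X]+z))$. The number of choices of the slots is at most $(\epsilon\nu+1)^{z/h}\leq e^{\delta\nu z/3}$ for large $\nu$.
\end{proof}

\subsection{Large number of replicas}
\label{sec:many}

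\begin{theorem}
\label{thm:asymp}
There is an absolute constant $d_0$ such that $\load^{*}\geq\frac12\ln\ln d-\ln2$ for all $d\geq d_0$ and all job size distributions with finite mean. For a fixed distribution, the following holds as $d\to\infty$.
\begin{enumerate}
\item[(a)] If $X$ has essential supremum $x_{\max}<\infty$, then
\[
\load^{*}\sim\frac{\E[X]}{\E[X]+x_{\max}}\ln d.
\]
\item[(b)] If $\ln\bar F(x)\sim-(x/\ell)^p$ as $x\to\infty$, with $\ell,p>0$, then
\[
\load^{*}\sim\frac{\E[X]}{\ell}\,\frac{\ln d}{(\ln\ln d)^{1/p}}.
\]
\item[(c)] If $\bar F(x)=x^{-\alpha+o(1)}$ as $x\to\infty$, with $\alpha>1$, then
\[
\load^{*}=(\ln d)^{a+o(1)},\qquad a=\frac{\sqrt{(\alpha-1)(\alpha+3)}-(\alpha-1)}{2}.
\]
\end{enumerate}
\end{theorem}

In all three cases the moment condition of Theorem~\ref{thm:sharp} holds for large $d$.

\begin{proof}
\textit{The uniform bound.}
Choose $\nu$ such that $e^{2\load}=L/4$. Apply Lemma~\ref{lem:suff} with $\kappa=1/2$, $z=x$ and $w(x)=2xe^{2r(x)}$, where $r(x)=\nu\E[X;X<x]$. Since $r$ is nondecreasing and left-continuous,
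\[
y(x)=\int_{(0,x)}2e^{2r(u)}\dd r(u)\leq e^{2r(x)}-1.
\]
This is the first inequality in \eqref{eq:suff}, and it gives $m\leq L/4$. Since $w$ is increasing, $\nu w(x)\PP(X\geq x)\leq m$. The second inequality follows.

\medskip\noindent\textit{Part (a).}
Lemma~\ref{lem:suff} with $w(x)=(1+2\kappa)x$ and $z=0$ applies if $(1+2\kappa)\nu(\E[X]+x_{\max})\leq(1-\kappa)L$. Letting $\kappa\to0$ gives the lower bound.

For the upper bound, fix $0<z<x_{\max}$ and $\epsilon>0$. Suppose that $\nu=(1+\epsilon)L/(\E[X]+z)<\nu^{*}$ for arbitrarily large $d$. By Lemma~\ref{lem:ld} the pair $(z,c\nu)$ is slow. Here $\beta z$ is of order $L$ and $\beta c\nu$ is of order $L^2$, which contradicts Lemma~\ref{lem:nec}(b).

\medskip\noindent\textit{Part (b).}
Let $\kappa<1/4$, $x_0=(1+\kappa)\ell(\ln L)^{1/p}$ and $\nu=(1-4\kappa)L/x_0$. Then $\E[X;X>x_0]=L^{-(1+\kappa)^p+o(1)}=o(1/\nu)$. For $x\leq x_0$ take $w(x)=(1+2\kappa)x$ and $z=0$. For $x>x_0$ take $w(x)=5\load x$ and $z=\infty$. For large $d$ we have $m\leq2\load=o(L)$, and \eqref{eq:suff} holds in both cases. Letting $\kappa\to0$ gives the lower bound.

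For the upper bound, let $z=(1-\epsilon)\ell(\ln L)^{1/p}$ and suppose that $\nu=(1+\epsilon)L/z<\nu^{*}$. By Lemma~\ref{lem:ld} the pair $(z,c\nu)$ is slow. Now $\beta=L^{1-(1-\epsilon)^p+o(1)}$ grows like a positive power of $L$, and $\nu=L^{1+o(1)}$. This contradicts Lemma~\ref{lem:nec}(b) for large $d$.

\medskip\noindent\textit{Part (c).}
The proof uses a hierarchy of size classes. A job in class $k$ finds a server that is free of classes $k$ and higher, and the lower classes slow it down by a factor of roughly $\sigma_k$. Put $\mu=1-a\in(0,1)$, so that $(\alpha-1)\mu=a^2$. For $k\geq0$ define
\[
\sigma_k=L^{1-\mu^k},\qquad x_k=L^{\mu(1-\mu^k)/a}.
\]
Then $\sigma_0=x_0=1$, and
\begin{equation}
\label{eq:scales}
\frac{x_{k+1}}{x_k}=\frac{L}{\sigma_{k+1}},\qquad L^ax_k^{1-\alpha}=\frac{\sigma_{k+1}}{\sigma_k}.
\end{equation}
Fix $0<\epsilon<a$ and an integer $n\geq1$ with $\mu^n<\epsilon$.

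For the lower bound let $\nu=L^{a-\epsilon}$. Class $0$ is $(0,x_1)$, class $k$ is $[x_k,x_{k+1})$ for $0<k<n$, and class $n$ is $[x_n,\infty)$. Apply Lemma~\ref{lem:suff} with $\kappa=1/2$ and $w(x)=4\sigma_kx$ on class $k$. We have $\E[X;X\geq x]=x^{1-\alpha+o(1)}$. By \eqref{eq:scales}, class $k$ thus contributes at most $\sigma_{k+1}L^{-\epsilon+o(1)}$ to $m$. It follows that $y(x_k)=o(\sigma_k)$ for $1\leq k\leq n$. By the choice of $n$, also $m=o(\sigma_n)=o(L)$.

Take $z=0$ in class $0$, $z=x_k$ in class $k$ for $0<k<n$, and $z=\infty$ in class $n$. The first inequality in \eqref{eq:suff} then holds for large $d$. The second is immediate in class $n$. In class $k<n$ it follows from
\[
\nu w(x)\PP(X\geq z)\leq L^{a-\epsilon+o(1)}\sigma_kx_{k+1}x_k^{-\alpha}=L^{1-\epsilon+o(1)}.
\]
Hence $\nu^{*}\geq L^{a-\epsilon}$ for large $d$.

For the upper bound, suppose that $\nu=L^{a+\epsilon}<\nu^{*}$ for arbitrarily large $d$. Put $s_k=\sigma_kx_k$ and $\beta_k=\nu\bar F(x_k)/2$. By \eqref{eq:scales},
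\begin{equation}
\label{eq:beta}
\beta_kx_k\to\infty,\qquad\beta_ks_k=\sigma_{k+1}L^{\epsilon+o(1)}.
\end{equation}
Call a probability \emph{negligible} if it decays faster than every power of $1/d$. We show by induction that $\PP(V(s_k)>x_k)$ is negligible for each fixed $k$, so that $(x_k,s_k)$ is slow. For $k=0$ this holds because $V(1)\leq1$.

Assume it for $k$, and cover $[0,s_{k+1}]$ by $L^{O(1)}$ blocks of length $s_k/2$. By stationarity and a union bound, $V$ increases by at most $x_k$ on each block, except with negligible probability. Let $j=x_{k+1}/(2x_k)=L/(2\sigma_{k+1})$. By Lemma~\ref{lem:nec}(a) and \eqref{eq:beta}, the probability that more than $j$ of the blocks follow a sparse block is at most
\[
\bigl(L^{O(1)}e^{-\beta_ks_k/16}\bigr)^{j}=\exp\bigl(-L^{1+\epsilon+o(1)}\bigr),
\]
which is negligible as well. Outside these two events,
\[
V(s_{k+1})\leq jx_k+\frac{8s_{k+1}}{\beta_ks_k}=\Bigl(\frac12+o(1)\Bigr)x_{k+1}.
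\]
This completes the induction. By \eqref{eq:beta} and the choice of $n$, we have $\beta_ns_n/L\to\infty$. This contradicts Lemma~\ref{lem:nec}(b).
\end{proof}

\begin{remark}
Parts (a) and (b) cover all seven distributions for which near-insensitivity of the expected latency was observed in \cite[Section~4.2]{RBB}. That property does not extend to the metastability threshold. For example, the thresholds for deterministic sizes and for Weibull sizes of shape $1/3$ differ by a factor of order $(\ln\ln d)^3$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a large redundancy-$d$ system with PS and identical replicas has three regimes. For $\load<1$ it is stable. For $1<\load<\load^{*}$, given a finite moment of order $d/(d-1)$, it operates with short queues for an exponentially long time but is unlikely to recover from a large burst. For $\load>\load^{*}$ it becomes congested without any trigger. The middle regime is always present, and for large $d$ it contains almost all loads below $\load^{*}$.

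Several questions remain open. We do not know what happens at $\load=\load^{*}$, or whether the moment condition, which enters only through Lemma~\ref{lem:robust}, can be dropped. The constant $c$ in the lifetime $e^{cN}$ is not explicit, so our results do not say how large $N$ must be in practice. For the same reason they do not cover a number of replicas that grows in proportion to $N$. Finally, it would be interesting to determine for which of the dependency structures in \cite{RBB} a metastable range exists.

\appendix
\section{Proof of Lemma~\ref{lem:robust}}
\label{app:robust}

Until the last paragraph all queues have arrival rate $\nu''$. Let $G=G_*$ and $\gamma=1/(d-1)$, so that $H_G=G^\gamma$ and $\E[X^{1+\gamma}]<\infty$. The profile $G$ is nondecreasing in $x$. Since $G\leq H_G$, Lemma~\ref{lem:mean} gives $m:=\nu''\E[D]<\infty$. Furthermore $G>0$ everywhere. Indeed, every customer stays at least as long as its size, so a sufficiently dense stream of arrivals delays a tagged customer beyond any given time.

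Define
\[
G^\epsilon(x,t)=\min\bigl\{1,\max\{G(x,t),\epsilon(1+x)\}\bigr\}.
\]
This gives infinite patience to the customers with $U<\epsilon(1+X)$ and leaves the others unchanged. The main task is to show that, as $\epsilon\to0$,
\begin{equation}
\label{eq:response}
H_{G^\epsilon}(x,t)\leq H_G(x,t)+o(1)\bigl(\epsilon(1+x)\bigr)^\gamma\quad\text{uniformly in }x\text{ and }t.
\end{equation}
It suffices to prove this for queues started empty at time $-R$, with an error term that does not depend on $R$.

\medskip\noindent\textit{Bounds on busy periods.}
Put $\theta=e^{-m}/5$. Call a customer \emph{long} if $U\leq\epsilon_0$ or $X>K_0$, and \emph{short} otherwise. Choose $\epsilon_0\in(0,1)$ and $K_0$ such that $\nu''\E[1+X;\text{long}]<\theta$, and take $\epsilon\leq\epsilon_0/(1+K_0)$. Short customers then have the same patience under $G$ and $G^\epsilon$. This patience is bounded by a constant, because $G(K_0,t)\to0$. In particular, $G^\epsilon$ is admissible.

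Let $Y(t)$ count the short customers that have arrived and whose patience has not expired at time $t$. This process has a finite range of dependence, and $\PP(Y(t)=0)\geq e^{-m}=5\theta$. For a bounded interval $I$, let $Z(I)$ be the amount of time in $I$ during which $Y=0$. Let $W(I)$ be the sum of $1+X$ over the long customers arriving in $I$. Define
\[
\Gamma=\sup_{I\ni0}\bigl(W(I)-\theta|I|\bigr)+\sup_{I\ni0}\bigl(2\theta|I|-Z(I)/2\bigr).
\]
The first term is the sum of two suprema of compound Poisson processes with negative drift. By the Pollaczek--Khinchine formula, each is a geometric sum of copies of the stationary excess of the jump size. It therefore has a finite moment of order $\gamma$. The second term has an exponential tail, by Hoeffding's inequality for variables with a finite range of dependence. Hence $\E[\Gamma^\gamma]<\infty$. By definition of $\Gamma$,
\begin{equation}
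\label{eq:interval}
0\in I\ \text{ and }\ Z(I)/2\leq x+W(I)\quad\Longrightarrow\quad|I|\leq(x+\Gamma)/\theta.
\end{equation}
For a long customer $J$, define $\Gamma_J$ like $\Gamma$, with the arrival time of $J$ in place of $0$. It is finite almost surely.

Add a tagged customer of size $x$ at time $0$, under either profile. When $Y=0$, only long customers and the tagged customer are served. By \eqref{eq:interval}, the busy period containing $0$ therefore has length at most $(x+\Gamma)/\theta$. Similarly, while long customers are present and $Y=0$, they jointly receive at least half of the capacity. Apply the analogue of \eqref{eq:interval}, with $x=0$, to the maximal interval around the arrival of $J$ in which long customers are present. It follows that $J$ stays for at most $\Gamma_J/\theta$.

\medskip\noindent\textit{Proof of \eqref{eq:response}.}
At the start of the busy period under $G^\epsilon$ that contains $0$, both queues are empty. They then agree until some customer $J$ abandons under $G$ but not under $G^\epsilon$. Such a customer is long, and its patience under $G$ is at most $\Gamma_J/\theta$. By \eqref{eq:patience},
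\[
G(X_J,\Gamma_J/\theta)\leq U_J<\epsilon(1+X_J).
\]
Let $W_\epsilon$ be the part of $W$ that comes from the long customers with $G(X_J,\Gamma_J/\theta)<\epsilon(1+X_J)$. This is a stationary random measure. Since $G>0$, it decreases to zero on bounded sets as $\epsilon\to0$.

Condition on all arrival times and sizes, on which customers are long, and on the marks of the short customers. This determines $\Gamma$ and $W_\epsilon$. A long customer satisfies $U_J<\epsilon(1+X_J)$ with conditional probability at most $\epsilon(1+X_J)/\epsilon_0$. Write $I_y=[-2y/\theta,2y/\theta]$, so that the busy period lies in $I_x\cup I_\Gamma$. The probability that the two queues differ during this busy period is at most
\[
\E\Bigl[\min\Bigl\{1,\frac{\epsilon}{\epsilon_0}W_\epsilon(I_x\cup I_\Gamma)\Bigr\}\Bigr]
\leq\Bigl(\frac{\epsilon}{\epsilon_0}\Bigr)^{\gamma}\Bigl(\Bigl(\frac{4x}{\theta}\E[W_\epsilon([0,1])]\Bigr)^{\gamma}+\E[W_\epsilon(I_\Gamma)^\gamma]\Bigr).
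\]
Here we used $\min\{1,y\}\leq y^\gamma$, subadditivity of $y^\gamma$, and Jensen's inequality. Both expectations on the right tend to zero by dominated convergence, the second because $W(I_\Gamma)\leq5\Gamma$. This proves \eqref{eq:response}.

The same bound with $x=0$ shows that $Q_{G^\epsilon}\to Q_G$ in probability. These variables decrease as $\epsilon\to0$ and are integrable by Lemma~\ref{lem:mean}. Hence $\E[Q_{G^\epsilon}]\to q(\nu'')$.

\medskip\noindent\textit{Construction of the robust profile.}
Let $\kappa=\nu''/\nu'>1$. Since $H_G=G^\gamma$, raising \eqref{eq:response} to the power $d-1$ gives $\Phi_{\nu''}(G^\epsilon)\leq(1+o(1))G^\epsilon$. Fix $\epsilon$ so small that
\[
\Phi_{\nu''}(G^\epsilon)\leq\frac{1+\kappa}{2}G^\epsilon,\qquad\E[Q_{G^\epsilon}]\leq q(\nu'')+\eta,
\]
and put $\hat G=\min\{1,\kappa G^\epsilon\}$. The queue $\mathcal S(\nu',\hat G)$ is obtained from $\mathcal S(\nu'',G^\epsilon)$ by deleting the customers with $U>1/\kappa$. Thus $\hat G$ is admissible at rate $\nu'$, its mean queue length satisfies the required bound, and $\Phi_{\nu'}(\hat G)\leq\Phi_{\nu''}(G^\epsilon)$. Wherever $\hat G<1$, we obtain
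\[
\hat G-\Phi_{\nu'}(\hat G)\geq\frac{\kappa-1}{2}G^\epsilon\geq\frac{\kappa-1}{2}\,\epsilon.
\]
Finally, $\hat G(x,\cdot)=1$ for $x>1/\epsilon$. Hence $\hat G$ is robust at rate $\nu'$. \qed

\end{document}
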